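# QUERY-POOL GEOMETRY AND THE BATCH HIERARCHY IN NOISY AFFINE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that label noise creates a strict hierarchy of acquisition batches in affine prediction. A learner must find which of two regions carries a noisy affine rule and predict its labels within one budget. For every $k$ and every noise rate $0<\eta<1/2$, we construct polynomial-size pools and an interval of budgets on which $k$ batches have the limiting Bayes risk of a fixed design, while $k+1$ batches match a learner who is told the region. The underlying verification problem is to distinguish a noisy codeword of a linear code from fair bits. On every pool, $n$ labels in $k$ batches can be replaced by $O(n^k)$ fixed labels while retaining constant advantage, and we prove that the exponent $k$ is optimal. Full adaptivity therefore gives a superpolynomial saving in verification, although it saves no labels without noise. This saving is fragile: on every pool, polynomially many fixed labels match any adaptive test once the noise rate is lowered by an arbitrarily small constant. The last result follows from a power-law data-processing inequality for linear codes.

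## 1 INTRODUCTION

Consider a learner who buys labels in batches and may revise its plan between them. We ask how many batches it needs, and how many labels feedback can save, when the query pool is arbitrary.

Anonymous (2027) compares fixed, two-batch, and fully adaptive acquisition in a two-region affine model. On the budget interval studied there, a prescribed subcube lets two batches improve on fixed acquisition, and a random pool does not. Under both pool laws, two batches attain the fully adaptive limit.

The noiseless case suggests that this should hold in general. If no $n$ pool points contain an affine relation, then $n$ labels give no evidence, however they are selected. If a relation exists, one fixed parity check has advantage $1/2$. Verification then appears to need one batch, and recovery another.

Our first result, Theorem 1, shows that under noise no fixed number of batches suffices. Theorems 2 and 3 determine the largest possible saving in verification: $k$ batches can reduce the label count to its $k$-th root, up to a logarithmic factor, and no further. Theorem 4 shows that even unlimited feedback is worth no more than a polynomial increase in labels together with a slight decrease in noise.

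The feedback in our construction locates unusually clean labels. Pool points are grouped into blocks along a tree, and a decisive check is available only below a path of blocks with few errors. A batch shortlists the blocks that could be clean under the affine model. It gives almost no evidence that this model holds, because fair labels produce a similar shortlist.

For the bounds on arbitrary pools, we enlarge the queried set until further labels are conditionally almost fair. A hybrid argument then shows that the first enlargement, which is a fixed design, carries nearly all the evidence.

## 2 Related Work

The regional model, the prediction bounds in Equation 2, and the allocation argument based on the first region to reach a cutoff are due to Anonymous (2027). Active property testing studies label complexity on sampled pools (Balcan et al., 2012; Alon et al., 2016; Blum & Hu, 2018). Our upper bounds hold for every pool and do not depend on its size or dimension.

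Ben-Sasson et al. (2005) prove that adaptivity does not help in standard testing of linear properties. Theorem 2 shows that the corresponding statement for noisy codewords against fair bits fails superpolynomially. Round hierarchies are known for communication (Nisan & Wigderson, 1993), nonlinear properties (Canonne & Gur, 2018), and stochastic covering (Agarwal et al., 2019). Lemma 3 is a pointer-chasing argument of this kind. The difficulty in a linear model is that only the noise can supply the pointers, and reading them must not reveal the model.

The closest predecessor of Theorem 4 is the composition theorem of Maurer & Pietrzak (2004): the sum of two independent systems that fool fixed queries also fools adaptive ones. It applies here, with no loss in labels, when $1-2\eta\le(1-2\eta')^2$. Theorem 4 covers every $\eta'<\eta$.

We use several established tools. Lemma 1 begins with the Jensen bound familiar from hashing and channel resolvability (Impagliazzo et al., 1989; Hou & Kramer, 2013). Lemma 2 is a form of sequential decoding (Fano, 1963). Enlarging a set to a closure is standard in proof complexity (Alekhnovich & Razborov, 2001). Equation 13 is the generalized EXIT formula (Méasson et al., 2009). Lemma 7 is an analogue, for flipped labels, of the inequality $\mathbb P_{p^\gamma}(A)\le\mathbb P_p(A)^\gamma$ for increasing events and $\gamma\ge1$ (Grimmett, 1999).

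## 3 Model, Batches, and Verification

### 3.1 Regional Model and Acquisition Classes

Each of two regions is a copy of $\mathbb F_2^d$, and $r=d+1$. The indicator $Z=(Z_1,Z_2)$ marks the one affine region, whose labels are

$$Y_x=X_x+e_x,\qquad X_x=\beta+u^\top x. \tag{1}$$

The parameter $\theta=(\beta,u)$ is uniform, and the errors $e_x$ are independent Bernoulli$(\eta)$ bits with $0<\eta<1/2$. The other region has independent fair labels. These variables are independent of $(W,Z)$, where $W$ is public evidence. Each label is drawn only once. Put

$$\delta=1-2\eta,\quad \rho=\frac{1-\eta}{\eta},\quad c=\frac1{1-h_2(\eta)},\quad g=\frac{\delta^2}{8},\quad \alpha=\mathbb E\max_j\mathbb P(Z_j=1\mid W),$$

where $h_2$ is binary entropy.

A policy acquires $b$ distinct labels from a public pool $\mathcal P\subseteq\mathbb F_2^d$, available in both regions. It then predicts all $2^{d+1}$ labels under mean squared loss. Let $R_k^*$ be the optimal risk with at most $k$ batches and $R^*_{\rm ad}$ the optimum without a batch limit. Thus $R_1^*$ is the fixed-design risk. Computation is unrestricted.

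Let $n_\star$ be the final label count in the affine region. Let $\mathcal U\in[0,1]$ be the average over $x$ of the squared posterior mean of $(-1)^{X_x}$, given the history and $(W,Z)$. For every fixed $c'<c$, uniformly over pools and policies,

$$\text{risk}\ge\frac14-\frac{b}{2^{d+3}}-g\,\mathbb E\,\mathcal U,\qquad \mathbb E[\mathbf 1\{n_\star\le c'r\}\,\mathcal U]\to0. \tag{2}$$

These are Equation 14 and Lemma 2 of Anonymous (2027). Appendix B.2 recalls their proofs.

### 3.2 Verification Advantage

A verification policy queries one region and tests Equation 1 against fair labels. Let $A_k(n;\eta)$ be the largest total variation distance between the two transcript laws with at most $k$ batches and $n$ labels in total. Write $A_{\rm ad}(n;\eta)=A_n(n;\eta)$ and $A_0=0$. We omit $\eta$ when it is fixed. By convexity, deterministic policies attain these maxima.

The clean vector $(X_x)_{x\in\mathcal P}$ is uniform on a binary linear code. Theorems 3 and 4 use only this property, so they hold for every such code.

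## 4 Batches, Labels, and Optimal Risk

**Theorem 1 (Strict hierarchy of optimal risks).** *Fix $0<\eta<1/2$ and $k\ge1$. There are $a>0$ and pools of at most $r^{k+1}$ points such that, for every law of $(W,Z)$ and every budget $b=\lfloor\lambda r\rfloor$ with $c<\lambda<c+a$,*

$$\lim R_1^*=\dots=\lim R_k^*=\frac14-g\alpha,\qquad \lim R^*_{k+1}=\lim R^*_{\rm ad}=\frac14-g$$

*as $r\to\infty$.*

| Pool | One batch | Two to $k$ batches | More than $k$ batches |
|---|---|---|---|
| Uniform random | $1/4-g\alpha$ | $1/4-g\alpha$ | $1/4-g\alpha$ |
| Prescribed subcube | $1/4-g\alpha$ | $1/4-g$ | $1/4-g$ |
| Theorem 1 | $1/4-g\alpha$ | $1/4-g\alpha$ | $1/4-g$ |

Table 1: Limiting risks for $k\ge2$ and $c<\lambda<c+a$. The first two rows are from Anonymous (2027).

The hierarchy follows from a tradeoff between batches and verification labels.

**Theorem 2 (Batch-label tradeoff).** *Fix $\eta$, $k$, and $\varepsilon>0$. There is $C$ such that, for every sufficiently large integer $B$, some pool of at most $CB^k\log B$ points satisfies*

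$$A_j\big(CB^{\lceil k/j\rceil}\log B\big)\ge1-\varepsilon,\qquad A_j(n)\le\varepsilon+\frac{Cn}{B^{\lceil k/j\rceil}} \tag{3}$$

*for all $1\le j\le k$ and all $n$.*

**Theorem 3 (Simulation of $k$ batches).** *For every pool, all $k,n\ge1$, and $0<\varepsilon<1$,*

$$A_k(n)\le k\,A_1(N)+2(k-1)\varepsilon,\qquad N=2n\,(13n/\varepsilon^3)^{k-1}.$$

Take $\varepsilon=1/(8k)$ in both theorems. If $k$ batches reach advantage $1/2$ with $n$ labels, then $O_k(n^k)$ fixed labels reach advantage $1/(4k)$. On the pools of Theorem 2, that advantage requires $\Omega((n/\log n)^k)$ fixed labels. The worst-case exponent is therefore exactly $k$, and no polynomial bounds the saving from full adaptivity.

**Theorem 4 (Simulation with a noise margin).** *For $0<\eta'<\eta<1/2$, there is $C=C(\eta,\eta')$ such that every pool satisfies*

$$A_{\rm ad}(n;\eta)\le A_1\big((n/\varepsilon)^C;\eta'\big)+\varepsilon$$

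*for all $n\ge1$ and $0<\varepsilon\le1/2$.*

By Theorem 2, this statement is false at $\eta'=\eta$ for every $0<\eta<1/2$.

## 5 Tree Pools, Verification, and Bayes Risk

### 5.1 The Tree Pool

Take the complete $B$-ary tree of depth $k$. A node $v$ at depth $i\ge1$ has a block of $m_i$ bits, consisting of $m_i-t_i$ free bits and $t_i$ check bits $x_v^{\rm chk}$. Each leaf also has a *terminal* $x_v^{\rm term}$ of $\ell$ bits.

Let $x_{[v]}$ concatenate the blocks on the path to $v$, including that of $v$. Let $x_{(v)}$ be the same string without $x_v^{\rm chk}$. With independent uniform binary matrices $H_v$ and $G_v$, define the syndrome map $\sigma$ by

$$\sigma_v(x)=x_v^{\rm chk}+H_vx_{(v)},\qquad \sigma_v^{\rm term}(x)=x_v^{\rm term}+G_vx_{[v]}.$$

For fixed $x$ with $x_{[v]}\ne0$,

$$\mathbb P(\sigma_v(x)=0)\le2^{-t_i},\qquad \mathbb P(\sigma_v^{\rm term}(x)=0)=2^{-\ell}. \tag{4}$$

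The map $\sigma$ is onto, and the free bits parametrize its kernel. Each coordinate of the kernel is a linear form in the free bits. These forms are the pool points, and we show below that they can be taken distinct. Affine labels then consist of a uniform word of $\ker\sigma$, a common intercept, and the errors $e$.

We choose the block sizes so that a node has, on average, a constant number of children with unusually few errors. Put $\nu_i=i/(k+1)$ and fix $\kappa\in(0,1]$. Appendix A.1 gives $m_i=O_{k,\eta}(\log B)$, check counts $t_i$, and reference weights $\bar w_i$ with the following properties. The offset $z_v=|e_v|-\bar w_i$ of the block error $e_v$ satisfies, for each integer $z$,

$$B\,\mathbb P(z_v=z)\le\rho^{\nu_iz},\qquad \liminf_{B\to\infty}B\,\mathbb P(z_v=z)\ge\eta\rho^{\nu_iz}. \tag{5}$$

The weight $\omega_v=2^{t_i}\eta^{|e_v|}(1-\eta)^{m_i-|e_v|}$ satisfies

$$\tfrac12\kappa\rho^{-z_v}<\omega_v\le\kappa\rho^{-z_v}. \tag{6}$$

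Call a block error *$s$-quiet* if its offset is at most $s$. By Equation 5, this has probability at most $C_s/B$, with $C_s$ independent of $B$.

### 5.2 Evidence outside Live Terminals

For a threshold $K$, call a leaf and its terminal *live* if all block errors on its path are $K$-quiet. Obtain $\widetilde Y$ from the affine labels by replacing every live terminal with fresh fair bits.

**Lemma 1 (Location of the evidence).** *For every $\varepsilon'>0$ there is $\kappa$ with the following property. For every $\ell$ there is $K$ such that, for all large $B$,*

$$\mathbb E_{H,G}\,{\rm TV}(\widetilde Y,{\rm Uniform})\le\varepsilon'.$$

The lemma concerns the labels of the entire pool, so it also covers policies that inspect the matrices. Its proof bounds relative entropy by a sum over subtrees. The strict increase of $\nu_i$ with depth keeps suitable fractional moments of that sum bounded (Appendix A.2).

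### 5.3 Reaching a Live Terminal

**Lemma 2 (Search).** *Given $\varepsilon'$ and $\kappa$, there are $\ell$ and $C$ such that, for large $B$, some test has error sum at most $5\varepsilon'$ on average over the matrices. For every $j\le k$, this test can be run in $j$ batches with at most $CB^{\lceil k/j\rceil}\log B$ labels.*

The test keeps a bounded list of quiet error strings that explain the observed syndromes. It extends the list down the tree and checks the survivors against their terminals (Appendix A.3).

**Lemma 3 (Batch cost of search).** *For any matrices, a $j$-batch policy with $n$ affine labels queries a live terminal with probability at most $kn(C_K/B)^h$, where $h=\lceil k/j\rceil$.*

*Proof.* A query *touches* every nonroot node on the path to its block or terminal, so at most $kn$ nodes are touched. Reveal all clean labels in advance, and reveal all errors of a node when it is touched. Errors at untouched nodes remain independent of the past.

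Let $D_t$ be the largest depth, after batch $t$, of a touched node whose whole path is $K$-quiet, or zero if there is none. Querying a live terminal forces $D_j=k$, so $D_t\ge D_{t-1}+h$ for some $t$. Take a node attaining $D_t$. The last $h$ nodes on its path have quiet paths and depth above $D_{t-1}$. They were therefore untouched before batch $t$.

Each batch is determined by the past. For each newly touched node, the conditional probability that the last $h$ nodes on its path are both new and quiet is at most $(C_K/B)^h$. A union bound completes the proof. □

*Proof of Theorem 2.* We may assume $\varepsilon<\delta^2/4$. Put $\varepsilon'=\varepsilon/6$ and choose $\kappa$, $\ell$, and $K$ in that order. Fix matrices for which the error sum in Lemma 2 and the distance in Lemma 1 total at most $\varepsilon$. Lemma 2 gives the first bound in Equation 3. The transcripts on $Y$ and $\widetilde Y$ agree unless a live terminal is queried, so Lemma 3 gives the second.

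If two coordinates were the same linear form, their labels in $\widetilde Y$ would agree with probability at least $(1+\delta^2)/2-2(C_K/B)^k$. For large $B$, this contradicts ${\rm TV}(\widetilde Y,{\rm Uniform})\le\varepsilon$. The pool points are therefore distinct. □

### 5.4 Converting Verification into Terminal Risk

Recovery in the tree pool's own dimension would cost far more than verification. We therefore compress the pool. Take $B=\lfloor r^{2/3}\rfloor$ in Theorem 2, and let $\varepsilon\to0$ slowly enough that the theorem applies with $C\le\log r$. Since $\lceil k/(k-1)\rceil=2$ for $k\ge2$, and $A_0=0$,

$$A_k(r^{2/3}\log^2r)\to1,\qquad A_{k-1}(r)\to0. \tag{7}$$

Add $n_{\rm rec}=\lceil cr+r^{3/4}\rceil$ *recovery points*, each a new basis vector. Their labels are independent fair bits under both models, so Equation 7 still holds. Let $V$ be the resulting ambient space. For large $r$, there are at most $r^{k+1}$ points.

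**Lemma 4 (Compression).** *There is $a=a(k,\eta)\in(0,1/2]$ such that a uniform linear map $\pi:V\to\mathbb F_2^{r-1}$ has the following properties with probability tending to one. It is injective on the pool. Applying it to the points multiplies the affine probability $\mathbb P(Y_Q=y)$ by $1+o(1)$, uniformly over sets $Q$ of at most $ar$ points and all outcomes $y$.*

Compression creates new relations, but each involves many disjoint subtrees. The uncertainty in those subtrees removes its evidence (Appendix B.1).

*Proof of Theorem 1.* The images of the recovery points are independent and uniform. From their labels, a decoder recovers an affine rule and rejects a fair region, with error $o(1)$ on average over $\pi$ (Appendix B.2). Fix $\pi$ for which this error is $o(1)$ and Lemma 4 holds. A transcript has the probability of its labels on its query set. Hence the compressed pool satisfies $A_k(r^{2/3}\log^2r)\to1$ and $A_{k-1}(ar)\to0$.

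With $k+1$ batches, verify region one using $o(r)$ labels, then query the recovery points in the selected region. The budget suffices because $\lambda>c$, and spare labels may be placed anywhere in the last batch. Predict with the decoded noisy rule in that region and with $1/2$ elsewhere. The risk is $1/4-g+o(1)$, which is optimal by Equation 2.

With one batch, query the recovery points in the publicly favored region, and predict $1/2$ everywhere if the decoder rejects. The risk is $1/4-g\alpha+o(1)$.

Now take any $k$-batch policy and order the queries within each batch. Let $I$ be the first region whose count reaches $T=\lfloor ar\rfloor$. It exists because $b\ge2T$. The batch in which this happens is chosen from at most $k-1$ earlier batches, containing fewer than $T$ labels of either region.

Given $(W,Z)$, the index $I$ is thus the output of a $(k-1)$-batch verification policy on the affine region, with the fair region serving as randomization. Its law is within $A_{k-1}(T)=o(1)$ of its law when both regions are fair, which does not depend on $Z$. Therefore $\mathbb P(Z_I=1)\le\alpha+o(1)$.

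If $Z_I=0$, then $n_\star\le b-T$, and $(b-T)/r\to\lambda-a<c$. Equation 2 gives $\mathbb E\,\mathcal U\le\alpha+o(1)$ and risk at least $1/4-g\alpha-o(1)$. □

## 6 Fixed Designs on Arbitrary Pools

### 6.1 Simulation by Enlarged Query Sets

For $Q\subseteq J\subseteq J'\subseteq\mathcal P$, consider the law of $Y_{J'\setminus Q}$ given $X_Q=0$. Let $\Delta(Q;J,J')$ be the total variation change when the labels on $J'\setminus J$ are replaced by fair bits. Translation by a codeword shows that every attainable value of $X_Q$ gives the same distance.

**Lemma 5 (Simulation).** *Let $Q_t$ be the set queried by a deterministic $k$-batch policy in its first $t$ batches. Suppose $J_1\subseteq\dots\subseteq J_k$, where $J_t\supseteq Q_t$ is determined by the labels of the first $t-1$ batches. If $\Delta(Q_t;J_t,J_{t+1})\le\xi$ for all histories and all $t<k$, the policy has advantage at most $A_1(|J_1|)+(k-1)\xi$.*

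*Proof.* Run the policy on the affine labels $Y$. Let $Y^{(t)}$ equal $Y$ on $J_t$ and fresh fair bits elsewhere. Then $Y^{(k)}$ produces the true transcript. Since $J_1$ is fixed, $Y^{(1)}$ is within $A_1(|J_1|)$ of uniform.

Condition on the first $t$ batches and on $X_{Q_t}$. This fixes $Q_t$, $J_t$, and $J_{t+1}$. Given $X_{Q_t}$, the history constrains only the errors on $Q_t$, which are independent of the remaining labels. The conditional distance between $Y^{(t)}$ and $Y^{(t+1)}$ is therefore $\Delta(Q_t;J_t,J_{t+1})$. Average over histories and sum over $t$. □

### 6.2 A Fixed Number of Batches

**Lemma 6 (Closure at the same noise rate).** *Let $Q\subseteq J_0$, $|Q|\le n$, $M\ge1$, and $0<\varepsilon<1$. There is $J\supseteq J_0$ with $|J\setminus J_0|\le12nM/\varepsilon^3$ such that*

$$\Delta(Q;J,J')\le A_1(|J|)+2\varepsilon$$

*whenever $J'\supseteq J$ and $|J'\setminus J|\le M$.*

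Knowing $X_Q$ adds at most $n$ bits of evidence. The proof maximizes a truncated relative entropy with a charge for each added point (Appendix C.1).

*Proof of Theorem 3.* Put $M_t=n(13n/\varepsilon^3)^{k-t}$ and begin with the empty set. For $t<k$, obtain $J_t$ by applying Lemma 6 to $Q_t\subseteq J_{t-1}\cup Q_t$ with $M=M_{t+1}$. Set $J_k=J_{k-1}\cup Q_k$.

The last step adds at most $n=M_k$ points. Each earlier step adds at most $n+12nM_{t+1}/\varepsilon^3\le M_t$. All sets therefore have size at most $2M_1=N$, and Lemma 5 applies with $\xi=A_1(N)+2\varepsilon$. □

### 6.3 A Power Inequality for Posterior Bias

Lemma 6 produces a set larger than the batch it protects against, so the sizes compound. A noise margin removes this dependence through the following inequality.

Let $X$ be uniform on a linear code $\mathcal C$, and let $\chi:\mathcal C\to\{\pm1\}$ be a character. For noisy labels $Y$ with attenuation $\delta$, put

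$$\mu(\delta)=\mathbb E\big[\mathbb E[\chi(X)\mid Y]^2\big].$$

**Lemma 7 (Power inequality).** *For $0<\delta<\delta'<1$ there is $\vartheta=\vartheta(\delta,\delta')>0$ such that every code and character satisfy*

$$\mu(\delta)\le\mu(\delta')^{1+\vartheta}.$$

*Proof.* Call a real function $F$ *twisted* if $F(y+x)=\chi(x)F(y)$ for all $x\in\mathcal C$. The posterior mean $M(y)=\mathbb E[\chi(X)\mid Y=y]$ is twisted. Every twisted $F$ has $\mathbb EF(e)=\mathbb E[M(Y)F(Y)]$ and $\mathbb EF(e)^2=\mathbb EF(Y)^2$. By Cauchy–Schwarz,

$$(\mathbb EF(e))^2\le\mu(\delta)\,\mathbb EF(e)^2, \tag{8}$$

with equality for $F=M$.

Assume $\mu(\delta)>0$, and rescale $F=M$ so that $\mathbb EF(e)^2=1$. Write $e=e'+\zeta$, where $e'$ and $\zeta$ are independent errors with attenuations $\delta'$ and $\delta/\delta'$. The squared correlations of $e_i$ with $e_i'$ and with $\zeta_i$ are

$$\phi=\frac{(\delta/\delta')^2-\delta^2}{1-\delta^2},\qquad \psi=\frac{\delta'^2-\delta^2}{1-\delta^2},$$

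both in $(0,1)$. Let $w_s$ be the weight of $F$ at degree $s$ in the orthonormal product basis for $e$, so $\sum_sw_s=1$. Conditional expectation acts coordinatewise, which gives

$$\|\mathbb E[F(e)\mid e']\|_2^2=\sum_sw_s\phi^s,\qquad \|\mathbb E[F(e)\mid\zeta]\|_2^2=\sum_sw_s\psi^s.$$

Every translate $F(\cdot+\zeta)$ is twisted. Applying Equation 8 at $\delta'$ to each translate and averaging gives

$$\sum_sw_s\psi^s\le\mu(\delta'). \tag{9}$$

The average $\mathbb E_\zeta F(\cdot+\zeta)$ is also twisted. Applying Equation 8 at $\delta'$ to it gives

$$\mu(\delta)=(\mathbb EF(e))^2\le\mu(\delta')\sum_sw_s\phi^s. \tag{10}$$

Take $\vartheta=\min\{1,\log\phi/\log\psi\}$, so that $\phi\le\psi^\vartheta$. Jensen's inequality and Equation 9 bound the sum in Equation 10 by $\mu(\delta')^\vartheta$. □

### 6.4 Unlimited Batches with a Noise Margin

Let $D_\delta(S)=|S|\log2-H(Y_S)$ be the relative entropy of $Y_S$ from uniform, in nats. It increases with $S$. For $J\subseteq S$, the difference $D_\delta(S)-D_\delta(J)$ is the relative entropy of $Y_S$ from the law of $Y_J$ extended by fair bits. Appendix C.2 proves the next two lemmas for every linear code.

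**Lemma 8 (Evidence lies on few coordinates).** *For $0<\delta<\bar\delta<1$ there is $C$ with the following property. If $D_{\bar\delta}(S)\le D_0$, where $D_0\ge1$, and $0<\xi\le1/2$, then some $J\subseteq S$ has*

$$|J|\le(D_0/\xi)^C,\qquad D_\delta(S)-D_\delta(J)\le\xi.$$

**Lemma 9 (Evidence gives a test).** *For $0<\bar\delta<\delta'<1$ there is $C'$ with the following property. If $D_{\bar\delta}(S)\ge D_0>0$, then at attenuation $\delta'$ the labels $Y_S$ have total variation distance at least $1-C'/D_0$ from uniform.*

The size bound in Lemma 8 does not involve $|S|$. This is what prevents the closures from compounding.

*Proof of Theorem 4.* Put $\delta'=1-2\eta'$ and $\bar\delta=(\delta+\delta')/2$. With the constants from the two lemmas, set

$$D_0=C'/\varepsilon,\qquad \xi=(\varepsilon/n)^2,\qquad M=((D_0+n)/\xi)^C,\qquad N=n(M+1).$$

Since $n/\varepsilon\ge2$, the number $N$ is at most a fixed power of $n/\varepsilon$. If some set of at most $N$ points has $D_{\bar\delta}\ge D_0$, Lemma 9 gives $A_1(N;\eta')\ge1-\varepsilon$ and the theorem follows. Assume there is no such set.

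For $|Q|\le n$, let $D^Q$ denote relative entropy conditional on $X_Q=0$. This conditioning again gives a linear code. For $S\subseteq\mathcal P\setminus Q$ with $|S|\le N$,

$$D^Q_{\bar\delta}(S)=D_{\bar\delta}(S)+I(Y_S;X_Q)\le D_0+n.$$

Choose $S^*$ maximizing $D^Q_\delta$ among these sets. Lemma 8 gives $J(Q)\subseteq S^*$ with $|J(Q)|\le M$ and $D_\delta^Q(J(Q))\ge D_\delta^Q(S^*)-\xi$. Whenever $Q\cup J(Q)\subseteq J\subseteq J'$ and $|J'|\le N$,

$$D_\delta^Q(J'\setminus Q)-D_\delta^Q(J\setminus Q)\le D_\delta^Q(S^*)-D_\delta^Q(J(Q))\le\xi.$$

Pinsker's inequality gives $\Delta(Q;J,J')\le\varepsilon/n$.

Apply Lemma 5 with $k=n$ and $J_t=\bigcup_{s\le t}(Q_s\cup J(Q_s))$. These sets have at most $N$ points, so $A_{\rm ad}(n;\eta)\le A_1(N;\eta)+\varepsilon$. Finally, $A_1(N;\eta)\le A_1(N;\eta')$ because a tester can add noise. □

## 7 Discussion and Conclusion

Pool geometry can make any prescribed batch the first one to improve the limiting Bayes risk. In verification, the worst-case cost of replacing $k$ batches by a fixed design has exponent exactly $k$. Any constant noise margin makes the exponent independent of the number of batches.

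Three quantitative questions remain open. Our interval width $a$ depends on $k$ and $\eta$, and our pools are polynomial rather than quadratic in size. We do not know whether Theorem 1 holds on all of $c<\lambda<c+1$ with $r^2$ points. We also do not determine the growth of the fully adaptive saving at equal noise, which lies between superpolynomial and exponential. Finally, we have not optimized the exponent in Theorem 4.

## REFERENCES

A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.

M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: Non-binomial case. *FOCS*, 2001.

N. Alon, R. Hod, and A. Weinstein. On active and passive testing. *Combinatorics, Probability and Computing*, 2016.

Anonymous. Query-pool geometry and Bayes risk in noisy affine prediction. Submitted to *ICLR*, 2027.

M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.

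E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 2005.

A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.

C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.

R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 1963.

G. Grimmett. *Percolation*, second edition. Springer, 1999.

J. Hou and G. Kramer. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

U. Maurer and K. Pietrzak. Composition of random systems: When two weak make one strong. *TCC*, 2004.

C. Méasson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 2009.

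N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

# TECHNICAL APPENDICES

## A Estimates for the Tree Pool

### A.1 Block Parameters

Fix a depth $i$ and define $\tau<\eta$ by $\tau/(1-\tau)=\rho^{-1-\nu_i}$. Let $p_m$ be the Binomial$(m,\eta)$ mass function, and put $w(m)=\lfloor(m+1)\tau\rfloor$. The function $p_m(w)\rho^{-\nu_iw}$ is proportional to the Binomial$(m,\tau)$ mass function, so it is maximal at $w(m)$.

Let $m_i$ be the least $m$ with $p_m(w(m))\le1/B$, and set $\bar w_i=w(m_i)$. Since $w(m)-w(m-1)\in\{0,1\}$, we have $p_m(w(m))\ge\eta\,p_{m-1}(w(m-1))$. Hence $p_{m_i}(\bar w_i)>\eta/B$ and $m_i\to\infty$. Hoeffding's inequality gives $m_i=O_{k,\eta}(\log B)$.

Maximality at $\bar w_i$ proves the first bound in Equation 5. At bounded distance from $\bar w_i$, the ratio $p_{m_i}(w+1)/p_{m_i}(w)$ tends to $\rho^{\nu_i}$, which proves the second.

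Choose the integer $t_i$ with $2^{t_i}\eta^{\bar w_i}(1-\eta)^{m_i-\bar w_i}\in(\kappa/2,\kappa]$. This gives Equation 6. The ratio $t_i/m_i$ tends to $-\tau\log_2\eta-(1-\tau)\log_2(1-\eta)$, which lies in $(0,h_2(\eta))$. Thus $0<t_i<m_i$ for large $B$.

### A.2 Proof of Lemma 1

**Reduction to syndromes.** Let $e^\circ$ equal the errors on blocks, zero on terminals that are not live, and fair bits on live terminals. Then $\widetilde Y$ is distributed as the sum of $e^\circ$, a uniform word of $\ker\sigma$, the intercept, and independent terminal errors. Adding the last two terms cannot increase the distance from uniform. Since $\sigma$ is onto, it suffices to bound the distance of $\sigma(e^\circ)$ from uniform.

Let $t$ be the total syndrome length and $f^\circ$ an independent copy of $e^\circ$. Write $e$ and $f$ for their block errors. Jensen's inequality, applied over the matrices and terminal bits, gives

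$$\mathbb E_{H,G}\,{\rm KL}(\sigma(e^\circ)\,\|\,{\rm Uniform})\le\mathbb E_e\log\big(2^t\,\mathbb P(\sigma(f^\circ)=\sigma(e^\circ)\mid e)\big). \tag{11}$$

Given $e$ and $f$, let $\mathcal T$ be the set of nonroot nodes with $e_{[v]}=f_{[v]}$. It is closed under taking nonroot ancestors. The syndrome components agree independently, because each uses its own matrix and terminal bits. Equation 4 applies outside $\mathcal T$. At a live leaf in $\mathcal T$, the terminal components agree with probability $2^{-\ell}$. We bound the remaining probabilities by one.

A given $\mathcal T$ requires $f_v=e_v$ on all its nodes. The argument of the logarithm in Equation 11 is therefore at most

$$\widetilde S=\sum_{\mathcal T}\ \prod_{v\in\mathcal T}\omega_v\prod_{\substack{v\in\mathcal T\text{ a leaf}\\ v\text{ not live}}}2^\ell,$$

where the sum covers all ancestor-closed sets, including the empty set.

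**Recursion.** At leaves, put $S_v=2^\ell$ and $\widetilde S_v=1$. At other nodes, take products over the children $v'$:

$$S_v=\prod_{v'}(1+\omega_{v'}S_{v'}),\qquad \widetilde S_v=\prod_{v'}\Big(1+\omega_{v'}\big[\mathbf 1\{z_{v'}\le K\}\widetilde S_{v'}+\mathbf 1\{z_{v'}>K\}S_{v'}\big]\Big).$$

Then $\widetilde S=\widetilde S_{\rm root}$, and all these variables are at least one. Different children contribute independent factors, and $(S_v,\widetilde S_v)$ is independent of $e_v$.

**Fractional moments.** Put $\gamma_i=(2i+1)/(2k+2)$ for $0\le i\le k$. Then $\gamma_{i-1}=\nu_i-\gamma_0$ and $\gamma_i=\nu_i+\gamma_0<1$. For $x\ge0$ and $0<\gamma\le\gamma'\le1$, we have $(1+x)^\gamma-1\le\min(x^\gamma,x)\le x^{\gamma'}$. Hence, for $y\ge1$,

$$(1+\omega y)^{\gamma_{i-1}}-1\le y^{\gamma_i}\min(\omega^{\gamma_{i-1}},\omega^{\gamma_i}).$$

At depth $i$, Equations 5 and 6 give

$$B\,\mathbb E\big[\mathbf 1\{z_v=z\}\min(\omega_v^{\gamma_{i-1}},\omega_v^{\gamma_i})\big]\le\kappa^{\gamma_0}\rho^{-\gamma_0|z|}.$$

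Define $\varepsilon_1=\kappa^{\gamma_0}\sum_{z\in\mathbb Z}\rho^{-\gamma_0|z|}$ and $\varepsilon_2=\sum_{z>K}\rho^{-\gamma_0|z|}$. Let $E_i=\mathbb ES_v^{\gamma_i}$ and $\widetilde E_i=\mathbb E\widetilde S_v^{\gamma_i}$ at depth $i$. Independence and $1+x\le e^x$ yield

$$E_{i-1}\le\exp(\varepsilon_1E_i),\qquad \widetilde E_{i-1}\le\exp(\varepsilon_1\widetilde E_i+\varepsilon_2E_i). \tag{12}$$

Choose $\kappa$ so that $\varepsilon_1\le1/5$ and $3\varepsilon_1/\gamma_0\le2\varepsilon'^2$. This choice does not involve $\ell$. Since $E_k\le2^\ell$, Equation 12 bounds every $E_i$ independently of $B$ and $K$. Choose $K$ so that $\varepsilon_2E_i\le\varepsilon_1$ for all $i$.

Starting from $\widetilde E_k=1$, induction gives $\widetilde E_i\le e^{3\varepsilon_1}\le2$. Therefore

$$\mathbb E\log\widetilde S\le\gamma_0^{-1}\log\widetilde E_0\le2\varepsilon'^2.$$

Equation 11 and the inequalities of Pinsker and Jensen complete the proof. □

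### A.3 Proof of Lemma 2

Choose $s\ge0$ with $k\exp(-\eta\rho^{\nu_1s}/2)\le\varepsilon'$. For large $B$, Equation 5 shows that a node has no $s$-quiet child with probability at most $\varepsilon'/k$. A root-to-leaf path of $s$-quiet errors therefore exists with probability at least $1-\varepsilon'$.

We describe one run on a label vector $y$. A *candidate* at $v$ is a string $f_{[v]}$ of $s$-quiet blocks with $\sigma_{v'}(y+f)=0$ at every node $v'$ on the path. The root has one empty candidate. For affine labels with zero intercept, the true errors along a quiet path form a candidate.

For those labels, and also for fair labels, $\sigma(y)=\sigma(e)$ with $e$ independent of the matrices. Its entries are independent, with rate $\eta$ or $1/2$ respectively. In either case a block of $e$ is quiet with probability at most $C_s/B$, since raising the rate only lowers this probability.

Condition on the errors and matrices along the path to $v$. Fix a candidate at $v$ and a child $v'$ at depth $i$. At most one extension equals $e_{[v']}$, and this requires $e_{v'}$ to be quiet. Every other extension passes with probability at most $2^{-t_i}$ by Equation 4. By Equation 6,

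$$2^{-t_i}\,\#\{s\text{-quiet blocks}\}=\mathbb E_\eta\big[\mathbf 1\{z_{v'}\le s\}/\omega_{v'}\big]\le\frac{2\rho^s}{\kappa}\cdot\frac{C_s}{B}.$$

The expected number of candidates at depth $i$ is thus at most $C_0^i$, where $C_0=\max\{1,C_s(1+2\rho^s/\kappa)\}$.

The run rejects if some depth has more than $kC_0^k/\varepsilon'$ candidates. By Markov's inequality, this has probability at most $\varepsilon'$. Otherwise it accepts exactly when some candidate at a leaf $v$ satisfies

$$\big|y_v^{\rm term}+G_v(y+f)_{[v]}\big|\le(\eta+1/2)\,\ell/2.$$

For the true errors, this vector is the terminal error. For fair labels, it is uniform given the matrices and block labels. By Hoeffding's inequality, each comparison errs with probability at most $e^{-\ell\delta^2/8}$. Choose $\ell$ with $C_0^ke^{-\ell\delta^2/8}\le\varepsilon'$.

To handle the intercept, run on $y$ and its complement, and accept if either run accepts. Affine labels are rejected with probability at most $3\varepsilon'$. Fair labels are accepted with probability at most $2\varepsilon'$.

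With $j$ batches, put $h=\lceil k/j\rceil$. Each batch queries everything within $h$ levels below the current candidates of both runs, including the terminals of leaves reached. The number of current candidates is bounded, so the total cost is $O(B^h\log B)$. □

## B Compression and Prediction

### B.1 Proof of Lemma 4

Treat each recovery point as an additional childless node at depth one. Then $V=\bigoplus_vV_v$, where $V_v$ consists of the linear forms in the free bits of $v$ and has dimension $O_{k,\eta}(\log r)$. A point at $v$ has nonzero components only on the path to $v$.

**The kernel.** For some $C_1=C_1(k,\eta)$, at most $r^{C_1s}$ vectors have at most $s$ nonzero components. Take $s=\lfloor r/(2C_1\log_2r)\rfloor$. With probability at least $1-2^{r/2-(r-1)}$, no such nonzero vector lies in $\ker\pi$. Differences of pool points have at most $2k$ nonzero components, so $\pi$ is then injective on the pool.

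Put $\mathcal K_Q=\ker\pi\cap{\rm span}(Q)$, $q=r^{k+1}$, and $d_0=\lceil4\log_2q\rceil$. For $|Q|\le r/2$, a union bound over independent $d_0$-tuples in the span gives

$$\mathbb P(\dim\mathcal K_Q\ge d_0)\le2^{d_0r/2-d_0(r-1)}\le q^{-4r/3}.$$

There are at most $q^r$ such sets. With probability tending to one, all have $|\mathcal K_Q|\le2^{d_0}$, which is polynomial in $r$. Fix $\pi$ with both kernel properties.

**The likelihood ratio.** Before compression, the slope is a uniform linear functional $u$ on $V$. After compression, its restriction to ${\rm span}(Q)$ is uniform among functionals vanishing on $\mathcal K_Q$. This law has density $\sum_{w\in\mathcal K_Q}(-1)^{u(w)}$. Therefore

$$\frac{\mathbb P_\pi(Y_Q=y)}{\mathbb P(Y_Q=y)}=1+\sum_{w\in\mathcal K_Q\setminus\{0\}}\mathbb E\big[(-1)^{u(w)}\mid Y_Q=y\big],$$

with expectations in the uncompressed model.

Let $|Q|\le ar$ and fix a nonzero $w\in\mathcal K_Q$. At some depth, more than $s/k$ nodes carry nonzero components of $w$. Their subtrees are disjoint. At least $s/(2k)$ of them therefore contain at most $2kar/s$ points of $Q$ each. Choose $a=a(k,\eta)\le1/2$ so that $\rho^{2kar/s}\le\sqrt r$ for large $r$.

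For each such node $v$, choose a functional $u_v$ that vanishes on all other summands of $V$ and has $u_v(w)=1$. Adding $u_v$ to $u$ changes clean labels only in the subtree of $v$.

Condition on the intercept and on the coset of $u$ modulo the span of these functionals. Since the subtrees are disjoint, the likelihood factorizes, and the coefficients of the $u_v$ are independent under the posterior. Each has odds between $r^{-1/2}$ and $r^{1/2}$, so its sign has absolute mean at most $1-r^{-1/2}$. Up to a fixed sign, $(-1)^{u(w)}$ is the product of these signs. Thus

$$\big|\mathbb E[(-1)^{u(w)}\mid Y_Q=y]\big|\le\exp\!\Big(-\frac{s}{2k\sqrt r}\Big).$$

Since $s=\Theta(r/\log r)$, the sum of polynomially many such terms tends to zero. □

### B.2 Prediction Bounds and Recovery

For Equation 2, reveal $Z$ after acquisition. An unqueried fair label has variance $1/4$. An unqueried affine label whose clean sign has posterior mean $M$ has variance $(1-\delta^2M^2)/4$. Averaging, with a correction for the $b$ acquired labels, gives the first bound.

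For the second, let $q$ be the parameter posterior. Parseval's identity gives $\mathcal U\le\sum_{\theta'}q_{\theta'}^2$. The expectation is therefore at most $\mathbb E[\mathbf 1\{n_\star\le c'r\}q_\theta]$, evaluated at the true parameter. If all labels were fair, the same score would have mean at most $2^{-r}$.

Given $\theta$ and $Z$, the base-two log-likelihood ratio against fair labels is a random walk $S_n$ with bounded independent increments of mean $1/c$. Splitting at a level $\zeta$ bounds the expectation by

$$2^{\zeta-r}+\mathbb P\Big(\max_{n\le c'r}S_n>\zeta\Big).$$

Both terms vanish for $\zeta=(1+c'/c)r/2$.

For recovery, put $\tau=\eta+r^{-1/3}$. Accept if exactly one affine rule has at most $\tau n_{\rm rec}$ disagreements on the recovery points. With probability $1-o(1)$, the true rule qualifies and its complement does not. On independent uniform points, a rule with a different slope has a fair binomial disagreement count. The same holds for every rule under fair labels. In both cases, the union bound is at most $2^{r-n_{\rm rec}(1-h_2(\tau))}$. Its exponent is $-r^{3/4}/c+O(r^{2/3})$, so the errors vanish.

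## C Closure and Entropy Estimates

### C.1 Proof of Lemma 6

For $J\supseteq Q$, let $L_J$ be the likelihood ratio of $Y_{J\setminus Q}$, given $X_Q=0$, against fair bits. Write $\mathbb E_0$ for expectation under fair bits. For $J\subseteq J'$, we have $\mathbb E_0[L_{J'}\mid Y_{J\setminus Q}]=L_J$. Put $\Lambda=2^n/\varepsilon$ and

$$f(t)=t\log t-(t+\Lambda)\log(1+t/\Lambda),\qquad \Phi(J)=\mathbb E_0f(L_J).$$

Then $f''(t)=1/t-1/(t+\Lambda)>0$, $f(t)\le t\log\Lambda$, and $f(1)\ge-2$. Hence $-2\le\Phi\le\log\Lambda$.

Choose $J\supseteq J_0$ maximizing $\Phi(J)-\varepsilon^2|J|/(4M)$. Comparison with $J_0$ gives

$$|J\setminus J_0|\le\frac{4M(\log\Lambda+2)}{\varepsilon^2}\le\frac{12nM}{\varepsilon^3}.$$

Comparison with $J'$ gives $\Phi(J')-\Phi(J)\le\varepsilon^2/4$.

For $t\le\Lambda$ we have $f''(t)\ge1/(2t)$. Taylor's formula at $L_J$, whose linear term has mean zero, therefore yields

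$$\mathbb E_0\Big[\mathbf 1\{L_J\le\Lambda\}\frac{(L_J-L_{J'})_+^2}{4L_J}\Big]\le\Phi(J')-\Phi(J).$$

Cauchy–Schwarz and $\mathbb E_0L_J=1$ give

$$\Delta(Q;J,J')=\mathbb E_0(L_J-L_{J'})_+\le\varepsilon+\mathbb P(L_J>\Lambda\mid X_Q=0).$$

To bound the last term, consider the fixed test on $J\setminus Q$ that accepts if some attainable value of $X_Q$ gives a conditional likelihood ratio above $\Lambda$. Under fair labels, it accepts with probability at most $2^n/\Lambda=\varepsilon$. Under affine labels, translation shows that it accepts with probability at least $\mathbb P(L_J>\Lambda\mid X_Q=0)$. That probability is thus at most $A_1(|J|)+\varepsilon$. □

### C.2 Proofs of Lemmas 8 and 9

For $i\in S$, put $M_i=\mathbb E[(-1)^{X_i}\mid Y_{S\setminus i}]$ and $\mu_i(\delta)=\mathbb EM_i^2$. By data processing, $\mu_i$ increases with $\delta$. Either $X_i$ is a linear function of $X_{S\setminus i}$, or it is an independent fair bit and $\mu_i=0$. In both cases, $\mu_i$ satisfies the inequality of Lemma 7.

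Let $\varphi(z)=\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$. Then $\varphi(z)\le z^2$ and $\varphi'=\operatorname{artanh}$, and

$$\log2-H(Y_i\mid Y_{S\setminus i})=\mathbb E\varphi(\delta M_i)\le\mu_i(\delta).$$

Give each coordinate its own attenuation. The attenuation of coordinate $i$ affects $H(Y_S)$ only through this conditional entropy, and it does not affect $M_i$. Summing the partial derivatives gives

$$\frac{d}{d\delta}D_\delta(S)=\sum_i\mathbb E[M_i\operatorname{artanh}(\delta M_i)]\ge\delta\sum_i\mu_i(\delta). \tag{13}$$

*Proof of Lemma 8.* Put $\delta_1=(\delta+\bar\delta)/2$. Integrating Equation 13 over $[\delta_1,\bar\delta]$ gives

$$\sum_i\mu_i(\delta_1)\le\Sigma:=\frac{D_0}{\delta_1(\bar\delta-\delta_1)}.$$

Let $\vartheta=\vartheta(\delta,\delta_1)$, $\tau=(\xi/\Sigma)^{1/\vartheta}$, and $J=\{i:\mu_i(\delta_1)>\tau\}$. Then $|J|\le\Sigma/\tau$, which is at most a fixed power of $D_0/\xi\ge2$. The chain rule, the fact that conditioning reduces entropy, and Lemma 7 give

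$$D_\delta(S)-D_\delta(J)\le\sum_{i\notin J}\mu_i(\delta)\le\tau^\vartheta\sum_{i\notin J}\mu_i(\delta_1)\le\xi.\qquad\square$$

*Proof of Lemma 9.* Write $D(t)=D_t(S)$, which is increasing by Equation 13. Since $\int_{\bar\delta}^{\delta'}D'/D^2\le1/D_0$, some $t\in[\bar\delta,\delta']$ has

$$\frac{D'(t)}{D(t)^2}\le\frac1{(\delta'-\bar\delta)D_0}.$$

Let $L$ be the likelihood ratio on $S$ at attenuation $t$. Both $L$ and $M_i^2$ are invariant under translation by codewords. Thus $\log L(Y)=\log L(e)$ is a function of independent errors with mean $D(t)$.

Flipping $e_i$ changes this function by $2\operatorname{artanh}(t|M_i|)$ in absolute value. The Efron–Stein inequality, the bound $|\operatorname{artanh}z|\le|z|/(1-z^2)$, and Equation 13 give

$${\rm Var}(\log L)\le(1-t^2)\sum_i\mathbb E\operatorname{artanh}^2(tM_i)\le\frac{t^2}{1-t^2}\sum_i\mu_i(t)\le\frac{D'(t)}{1-\delta'^2}.$$

Accept when $\log L>D(t)/2$. By Chebyshev's inequality, a noisy codeword is rejected with probability at most $4/[(1-\delta'^2)(\delta'-\bar\delta)D_0]$. By Markov's inequality, fair labels are accepted with probability at most $e^{-D_0/2}\le2/D_0$. A tester at attenuation $\delta'$ adds noise to reach $t$ and applies this test. □
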